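# THE STATIONARY PRIORS FOR WHICH WEIGHTED SPLINES ARE WITHIN A CONSTANT FACTOR OF BAYES ON EVERY DESIGN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let

$$L=\sum_{j=0}^m a_jD^j,\qquad P(\lambda)=\sum_{j=0}^m a_j(i\lambda)^j,\qquad m\ge1,\ a_m\ne0, \tag{1.1}$$

where the $a_j$ are real and $P$ has no real zero. A *design* is a finite set $T=\{t_1,\dots,t_n\}$ of distinct real numbers, and $g_T$ is the vector of values of a function $g$ on $T$.

DEFINITION. Given $y\in R^n$ and a positive-definite matrix $\Gamma$, the *smoothing spline* $\hat x_\Gamma$ is the minimizer, over the Sobolev space $H^m$ of the line, of

$$(g_T-y)'\Gamma^{-1}(g_T-y)+\int(Lg)^2\,dt. \tag{1.2}$$

The *interpolating spline* $\hat x_0$ minimizes the integral subject to $g_T=y$.

Kimeldorf and Wahba [5] showed that $\hat x_\Gamma$ is the posterior mean when the errors are Gaussian with covariance $\Gamma$ and the prior is the stationary Gaussian process with spectral density

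$$f_0(\lambda)=(2\pi)^{-1}|P(\lambda)|^{-2}. \tag{1.3}$$

They proposed that prior knowledge should therefore decide the choice of $L$. Since a prior is seldom exactly of this form, two questions arise.

(i) *Curve fitting.* For which stationary Gaussian priors is the mean squared error of the interpolating spline at most a fixed multiple of the Bayes risk, for every design and every linear functional to be estimated?

(ii) *Smoothing.* If the data have independent errors with arbitrary known variances, for which priors can the same be achieved by a diagonal $\Gamma$? The matrix may depend on the prior, the design and the variances, but not on the functional.

We show that the two questions have the same answer. It is necessary and sufficient that the prior have a spectral density $f$ with

$$C_0^{-1}w(1+|\lambda|)\le f(\lambda)/f_0(\lambda)\le C_0\,w(1+|\lambda|)\quad\text{a.e.}, \tag{1.4}$$

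where $C_0$ is a constant and $w$ is a positive function on $[1,\infty)$ such that, for some $0\le\beta<1$,

$$|\log w(s)-\log w(t)|\le\beta\,|\log s-\log t|. \tag{1.5}$$

The condition is already forced by equally spaced designs, and the weights in (ii) are explicit (Theorems 4.1 and 4.2). If only a single smoothing parameter may be tuned, or if the errors may be arbitrarily correlated, the class shrinks to the priors with $f/f_0$ bounded above and away from zero (Theorem 4.3).

That smaller class is the traditional setting for comparisons valid on all designs. Cleveland [1] bounded the loss from using a wrong but equivalent inner product. Kirchner and Bolin [6, Proposition 3.5] show, on compact index sets, that such equivalence is necessary when the observations may be arbitrary linear functionals. For a prior of the wrong smoothness, Stein [11] treats lattices, and Tuo and Wang [12] give rates in terms of the fill distance and mesh ratio. The closest results that place no restriction on the knots are Shadrin's theorem [10] and its refinement in [8]. They concern polynomial splines and exact data. The sufficiency half of (i) is akin to them, although we do not use them. Variable weights and variable penalties are studied, for spatial adaptation, in [2] and [13].

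**2. The stochastic model.** Let $\{x(t)\}$ be a real stationary Gaussian process with mean zero and covariance $K(t)=\int e^{i\lambda t}\,dF(\lambda)$. Here $F$ is any finite, symmetric, non-zero measure. We observe $y=x_T+\varepsilon$, where $\varepsilon\sim N(0,B)$ is independent of $x$, and $B$ is positive definite or zero.

By a *functional* $\ell$ we mean a finite real linear combination of point evaluations. Its *symbol* is $p(\lambda)=\ell(e^{i\lambda\cdot})$, so that $E\,\ell(x)^2=\int|p|^2dF$. We call $\hat x_\Gamma$ *$M$-efficient* if

$$E[\ell(x)-\ell(\hat x_\Gamma)]^2\le M\operatorname{Var}[\ell(x)\mid y]\quad\text{for every }\ell. \tag{2.1}$$

Let $K_0$ be the covariance belonging to $f_0$, and put $\Sigma=[K(t_j-t_k)]$ and $\Sigma_0=[K_0(t_j-t_k)]$. By [5], for $\Gamma$ positive definite or zero,

$$\hat x_\Gamma(t)=[K_0(t-t_1),\dots,K_0(t-t_n)]\,(\Sigma_0+\Gamma)^{-1}y. \tag{2.2}$$

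Two standard facts reduce efficiency to a bound on a projection. Let $\Gamma$ be positive definite, and give $Z=H^m\times R^n$ the norm
$$\|(g,h)\|^2=\int(Lg)^2+h'\Gamma^{-1}h.$$
Let $\hat g$ be the smoothing spline for the data $g_T-h$, and define $\Pi(g,h)=(u,u_T)$ with $u=g-\hat g$. We write $\tilde g$ for the unitary Fourier transform of $g$.

LEMMA 2.1. *$\Pi$ is the orthogonal projection of $Z$ onto $\{(v,v_T):v\in H^m\}$.*

PROOF. The squared distance from $(g,h)$ to $(v,v_T)$ is the value of (1.2) at $g-v$ for the data $g_T-h$.

LEMMA 2.2. *Let $B$ be positive definite, let $F$ have a bounded positive density $f$, and put*

$$\|(g,h)\|_*^2=(2\pi)^{-1}\int|\tilde g|^2f^{-1}\,d\lambda+h'B^{-1}h.$$

*If $\|\Pi(g,h)\|_*^2\le M\|(g,h)\|_*^2$ whenever $\tilde g$ has bounded support, then $\hat x_\Gamma$ is $M$-efficient.*

PROOF. By the Cauchy–Schwarz inequality and its case of equality, for $d\in R^n$,

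$$E[\ell(x)-d'y]^2=\sup\{[\ell(g)-d'(g_T-h)]^2:\|(g,h)\|_*\le1\}. \tag{2.3}$$

Taking for $d$ the Bayes coefficients and $(g,h)=(u,u_T)$ gives
$$\ell(u)^2\le\operatorname{Var}[\ell(x)\mid y]\,\|(u,u_T)\|_*^2.$$
When $d$ is the coefficient vector of the spline, the bracket on the right of (2.3) is $\ell(u)$, where $(u,u_T)=\Pi(g,h)$. By density, the supremum may be restricted to $\tilde g$ of bounded support. This proves the lemma.

We now choose $\Gamma$. Suppose $B=\operatorname{diag}(b_j)$ with $b_j>0$, and let $w$ satisfy (1.5). Write $I(t,r)=[t-r,t+r]$. For an interval $I$ put

$$\kappa(I)=\min_q\sum_{t_j\in I}q(t_j)^2/b_j, \tag{2.4}$$

the minimum being over real monic polynomials of degree $m-1$. This is the precision of the leading coefficient in a polynomial regression of that degree on the data in $I$. Define

$$\rho(t)=\inf\{r\in(0,1]:r\,w(1/r)\,\kappa(I(t,r))\ge1\}, \tag{2.5}$$

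with $\rho(t)=1$ if the set is empty, and

$$\Gamma=\operatorname{diag}(\gamma_j),\qquad\gamma_j=b_j/w(1/\rho(t_j)). \tag{2.6}$$

The function $r\,w(1/r)$ is increasing and tends to $0$ with $r$, while $\kappa$ is bounded and increases with $I$. Hence

$$0<\inf\rho,\qquad\rho\le1,\qquad|\rho(s)-\rho(t)|\le|s-t|.$$

**3. Stability of the smoothing spline.** Throughout this section $\Gamma$ is given by (2.6), and $0<\alpha<1$ is fixed. The letters $C$, $c$ and $\delta<1$ denote positive constants depending only on $L$ and $\alpha$. The sign $\asymp$ means equality up to constant factors.

We write $\|v\|_s^2=\int(1+|\lambda|)^{2s}|\tilde v|^2d\lambda$. If $|P|^2=\sum_l c_l\lambda^{2l}$, then $c_m>0$ and

$$\int Lu\,Lv=\sum_{l=0}^mc_l\int u^{(l)}v^{(l)},\qquad\int(Lv)^2\asymp\|v\|_m^2.$$

Let $\mu$ be the measure with mass $1/\gamma_j$ at $t_j$, and let $\sigma=\mu+dt$. Define $\kappa_\mu(I)=\min_q\int_Iq^2d\mu$ as in (2.4), and similarly $\kappa_\sigma$. For $u,v\in H^m$ define an inner product and a measure by

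$$A(u,v)=c_m\int u^{(m)}v^{(m)}dt+\int uv\,d\sigma,\qquad de_v=\sum_{l=0}^m\rho^{2(l-m)}|v^{(l)}|^2dt+v^2d\mu.$$

LEMMA 3.1. *Let $r=\rho(t)$ and $J(t)=I(t,4r)$. Then*

(a) *$\kappa_\mu(I(t,r/2))\le6/r$, and*

(b) *there are $r'\le r$ and a closed interval $I\subset J(t)$ of length at most $4r'$ such that $\rho\ge r'/2$ on $I$ and $\kappa_\sigma(I)\ge c/r'$.*

PROOF. By (2.5), $(r/2)\,w(2/r)\,\kappa(I(t,r/2))<1$. On $I(t,r/2)$ we have $r/2\le\rho\le3r/2$, and so $w(1/\rho)\le3w(2/r)$. This gives (a).

For (b), if $r=1$ take $r'=1$ and $I=I(t,1/2)$, and use the Lebesgue part of $\sigma$. Let $r<1$. If some $s\in I(t,2r)$ has $\rho(s)<r/2$, then $J(s)\subset J(t)$, and we replace $t$ by $s$. Since $\inf\rho>0$, after finitely many steps we reach $t'$ with $r'=\rho(t')\le r$ and $r'/2\le\rho\le3r'$ on $I=I(t',2r')$. The radius $r''=\min(2r',1)$ satisfies the inequality in (2.5) at $t'$, and $w(1/\rho)\ge w(1/r'')/4$ on $I$. Therefore $\kappa_\sigma(I)\ge\kappa_\mu(I)\ge1/(8r')$.

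LEMMA 3.2. *For $v\in H^m$ and $0\le l<m$,*

$$\rho(t)^{2(l-m)}|v^{(l)}(t)|^2\le\frac{C}{\rho(t)^2}\Big[\Big(\int_{J(t)}|v^{(m)}|\Big)^2+\int_{J(t)}\rho v^2d\sigma\Big]. \tag{3.1}$$

*Moreover $e_v(R)\asymp A(v,v)$.*

PROOF. Take $r,r',I$ from Lemma 3.1. Let $q_l$ be the monic orthogonal polynomial of degree $l$ for $\sigma$ on $I$. Its zeros $z_1,\dots,z_l$ lie in $I$. Multiplying $q_l$ by $m-1-l$ monic linear factors with zeros in $I$ shows that
$$\int_Iq_l^2d\sigma\ge c\,(r')^{-2(m-1-l)-1}.$$
By Newton's formula, $v(s)$ differs from $q_l(s)\,v[z_1,\dots,z_l,s]$ by a polynomial of degree less than $l$. Hence, for some $\xi_l\in I$,

$$\int_Ivq_l\,d\sigma=\int_Iv[z_1,\dots,z_l,s]\,q_l(s)^2d\sigma(s)=\frac{v^{(l)}(\xi_l)}{l!}\int_Iq_l^2d\sigma.$$

The Cauchy–Schwarz inequality now gives $|v^{(l)}(\xi_l)|^2\le Cr^{2(m-1-l)}\int_I\rho v^2d\sigma$. Since
$$\sup_{J(t)}|v^{(l)}|\le|v^{(l)}(\xi_l)|+\int_{J(t)}|v^{(l+1)}|,$$
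(3.1) follows by descending induction on $l$.

Integrate (3.1) in $t$. The first term contributes at most $C\int|v^{(m)}|^2$, by the Hardy–Littlewood maximal theorem. For the second, $s\in J(t)$ implies $9\rho(t)\ge\rho(s)+|s-t|$, and
$$\rho(s)\int(\rho(s)+|s-t|)^{-2}dt=2.$$
So it contributes at most $C\int v^2d\sigma$. Thus $e_v(R)\le CA(v,v)$. The reverse inequality holds because $\rho\le1$.

We next divide the line into cells of length comparable to $\rho$. Put $s_0=0$ and $s_{i+1}=s_i+\rho(s_i)/10$ for all integers $i$; the map involved is an increasing bijection of the line. Write

$$r_i=\rho(s_i),\qquad Q_i=[s_i,s_{i+1}),\qquad U_i=I(s_i,r_i/4),\qquad V_i=I(s_i,r_i/2).$$

The Lipschitz property shows that $\rho\asymp r_i$ on $V_i$, that the $V_i$ have bounded overlap, and that $Q_{i-1}\cup Q_i\subset U_i$. It also shows that $s\in U_i$ whenever $t\in Q_i$ and $|s-t|\le\rho(t)/10$.

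Choose smooth $\eta_i$, equal to $0$ to the left of $s_{i-1}$ and to $1$ to the right of $s_i$, with $|\eta_i^{(l)}|\le Cr_i^{-l}$ for $l\le m$. By Leibniz's rule, $e_{\eta_iv}\le Ce_v$. The functions $\chi_i=\eta_i-\eta_{i+1}$ form a partition of unity, with $\chi_i$ supported in $U_i$.

The next lemma combines a decay argument familiar from [3] with a weighted test function, a device used for polyharmonic equations in [7]. The weight here is linear, so that the leading cross term is an exact derivative.

LEMMA 3.3. *If $z\in H^m$ and $|A(z,v)|\le e_v(Q_i)^{1/2}$ for all $v\in H^m$, then*

$$r_j^\alpha\,e_z(Q_j)\le C\,r_i^\alpha\,\delta^{|i-j|}\quad\text{for all }j.$$

PROOF. Taking $v=z$ gives $e_z(R)\le C$. For $k\ge i+2$ we have $A(z,\eta_kz)=0$. By Lemma 3.2,

$$e_z([s_k,\infty))\le CA(\eta_kz,\eta_kz)=-CA((1-\eta_k)z,\eta_kz)\le Ce_z(Q_{k-1}).$$

Thus the tails $e_z([s_k,\infty))$ decrease geometrically. The same argument applies on the left, and so

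$$e_z(Q_j)\le C\delta^{|i-j|}. \tag{3.2}$$

Choose a smooth $W(t)\ge r_i+|t-s_i|$, with equality outside $U_i$ and with $|W^{(l)}|\le Cr_i^{1-l}$ on $U_i$ for $0\le l\le m+1$. Then $W\ge\rho$, and $Wz\in H^m$ by (3.2). Since $2z^{(m-1)}z^{(m)}=D|z^{(m-1)}|^2$,

$$\begin{aligned}A(z,Wz)={}&c_m\int W|z^{(m)}|^2+\int Wz^2d\sigma\\&-\frac{mc_m}{2}\int W''|z^{(m-1)}|^2+c_m\sum_{l=2}^m\binom ml\int W^{(l)}z^{(m-l)}z^{(m)}.\end{aligned}$$

The integrands in the second line are supported in $U_i$, and that line is at most $Cr_ie_z(R)$ in absolute value. Also $|A(z,Wz)|\le e_{Wz}(Q_i)^{1/2}\le Cr_i$. Therefore

$$\int W|z^{(m)}|^2+\int Wz^2d\sigma\le Cr_i. \tag{3.3}$$

For $t\in Q_j$ it follows that
$$\Big(\int_{J(t)}|z^{(m)}|\Big)^2\le Cr_i\int_{J(t)}W^{-1}\le Cr_i\log(2+r_j/r_i).$$
Use (3.1) for the derivatives of order below $m$, and (3.3) with $W\ge\rho$ for the remaining terms. We obtain

$$e_z(Q_j)\le C(r_i/r_j)\log(2+r_j/r_i). \tag{3.4}$$

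If $r_j\le r_i$, the lemma follows from (3.2). Otherwise take the geometric mean of (3.4) and (3.2) with exponents $(1+\alpha)/2$ and $(1-\alpha)/2$.

Put $N_+(v)^2=\int\rho^{-\alpha}de_v$ and $N_-(v)^2=\int\rho^{\alpha}de_v$.

LEMMA 3.4. *If $u\in H^m$ and $|A(u,v)|\le N_-(v)$ for all $v\in H^m$, then $N_+(u)\le C$.*

PROOF. Let $u_i=e_u(Q_i)^{1/2}$. There is a linear form on $H^m$ that is bounded by the seminorm $e_v(Q_i)^{1/2}$ and equals $u_i$ at $u$. Represent it as $A(z_i,\cdot)$. For a finite sum $z=\sum r_i^{-\alpha}u_iz_i$, Lemma 3.3 gives

$$r_j^{\alpha/2}e_z(Q_j)^{1/2}\le C\sum_i\delta^{|i-j|/2}r_i^{-\alpha/2}u_i.$$

By Young's inequality, $N_-(z)^2\le C\sum r_i^{-\alpha}u_i^2$. But $\sum r_i^{-\alpha}u_i^2=A(u,z)\le N_-(z)$, so every such sum is at most $C$.

LEMMA 3.5. *Let $\|(g,h)\|_+^2=\|g\|_{m+\alpha/2}^2+\int\rho^{-\alpha}h^2d\mu$, where $h$ is regarded as a function on $T$. Then $\|\Pi(g,h)\|_+\le C\|(g,h)\|_+$.*

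PROOF. Write

$$[\varphi]_V^2=\iint_{V\times V}\frac{|\varphi(s)-\varphi(t)|^2}{|s-t|^{1+\alpha}}\,ds\,dt,$$

so that $\|v\|_{m+\alpha/2}^2\asymp\|v\|_m^2+[v^{(m)}]_R^2$. Assume $\|(g,h)\|_+=1$, and let $u=g-\hat g$. By Lemma 2.1, $\|u\|_m+\|\hat g\|_m\le C$ and

$$\sum_{l=0}^mc_l\int\hat g^{(l)}v^{(l)}=\int(u-h)v\,d\mu\qquad(v\in H^m). \tag{3.5}$$

If $\bar g_i$ is the mean of $g^{(m)}$ on $V_i$, then

$$\int_{V_i}|g^{(m)}-\bar g_i|^2\le r_i^\alpha[g^{(m)}]_{V_i}^2,\qquad\sum_i[g^{(m)}]_{V_i}^2\le C. \tag{3.6}$$

We first bound $N_+(u)$. By (3.5),

$$A(u,v)=c_m\sum_i\int(g^{(m)}-\bar g_i)(\chi_iv)^{(m)}+\int hv\,d\mu+\int uv\,dt+\sum_{l<m}c_l\int\hat g^{(l)}v^{(l)}.$$

The first two terms are at most $CN_-(v)$ in absolute value, by (3.6) and the Cauchy–Schwarz inequality. The others are at most $C\|v\|_{m-1}\le CN_-(v)$. Lemma 3.4 gives

$$N_+(u)\le C. \tag{3.7}$$

It remains to bound $[u^{(m)}]_R^2$. The pairs with $|s-t|>\max(\rho(s),\rho(t))/10$ contribute at most $C\int\rho^{-\alpha}|u^{(m)}|^2\le C$. Every other pair lies in some $U_i\times U_i$. In view of (3.6), it suffices to prove

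$$\sum_i[\hat g^{(m)}]_{U_i}^2\le C. \tag{3.8}$$

By Lemma 3.1(a) there is a monic $q$ of degree $m-1$ with $\int_{V_i}q^2d\mu\le6/r_i$. Moving each complex zero of $q$ to the nearest point of $V_i$ does not increase $|q|$ on $V_i$. So we may suppose that all its zeros lie in $V_i$.

Let $\varphi$ be smooth, supported in the interior of $U_i$, with $|\varphi|\le1$. Let $\Phi$ satisfy $\Phi^{(m-1)}=\varphi$ and vanish at the zeros of $q$, with their multiplicities. By Newton's formula and Rolle's theorem, on $V_i$,
$$|\Phi|\le|q|,\qquad|\Phi^{(l)}|\le r_i^{m-1-l}\quad(l<m).$$
Put $v=\zeta\Phi$, where $\zeta$ is a smooth cutoff supported in $V_i$, equal to $1$ on $U_i$, with $|\zeta^{(l)}|\le Cr_i^{-l}$. Then $v^{(m)}=\varphi'+\psi$, where $\psi$ is supported in $V_i$, $|\psi|\le C/r_i$ and $\int\psi=0$. By (3.5),

$$c_m\int\hat g^{(m)}\varphi'=\int(u-h)v\,d\mu-c_m\int(g^{(m)}-\bar g_i-u^{(m)})\psi-\sum_{l<m}c_l\int\hat g^{(l)}v^{(l)}.$$

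Take the supremum over $\varphi$. The essential variation $\tau_i$ of $\hat g^{(m)}$ on the interior of $U_i$ then satisfies

$$r_i\tau_i^2\le C\Big[e_u(V_i)+\int_{V_i}h^2d\mu+r_i^\alpha[g^{(m)}]_{V_i}^2+r_i^2\sum_{l<m}\int_{V_i}|\hat g^{(l)}|^2\Big].$$

Hence $\sum r_i^{1-\alpha}\tau_i^2\le C$, by (3.6) and (3.7).

Finally, the integral of $|\hat g^{(m)}(t+s)-\hat g^{(m)}(t)|^2$ over those $t$ with $t,t+s\in U_i$ is at most $|s|\tau_i^2$. Since $\alpha<1$, this gives $[\hat g^{(m)}]_{U_i}^2\le Cr_i^{1-\alpha}\tau_i^2$, and (3.8) follows.

**4. The theorems.** In all three theorems $L$ is as in (1.1), with $P$ having no real zero, and $x$ is the process of Section 2. We write $\Lambda_k=\{\lambda:2^k\le1+|\lambda|<2^{k+1}\}$ for $k\ge0$.

THEOREM 4.1. *Suppose $F$ has a density satisfying* (1.4) *and* (1.5). *There is a constant $M$, depending only on $L$, $\beta$ and $C_0$, such that for every design and every diagonal positive-definite $B$, the smoothing spline with weights* (2.6) *is $M$-efficient.*

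PROOF. We use a simple form of interpolation with a function parameter; compare [9]. Take $\alpha=(1+\beta)/2$. Let $E_k(g,h)$ retain the frequencies of $g$ in $\Lambda_k$ and those coordinates of $h$ for which $2^k\le1/\rho(t_j)<2^{k+1}$. The $E_k$ are mutually orthogonal projections in $Z$ with sum the identity. By (1.4), (1.5) and (2.6),

$$\|z\|_+^2\asymp\sum_k2^{k\alpha}\|E_kz\|^2,\qquad\|z\|_*^2\asymp\sum_kw(2^k)^{-1}\|E_kz\|^2.$$

Lemma 3.5 gives $\|E_k\Pi E_l\|\le C2^{-(k-l)\alpha/2}$. Since $\Pi$ is self-adjoint, $k-l$ may be replaced by $|k-l|$. So, if only finitely many $E_lz$ are non-zero,

$$w(2^k)^{-1/2}\|E_k\Pi z\|\le C\sum_l2^{-(\alpha-\beta)|k-l|/2}\,w(2^l)^{-1/2}\|E_lz\|.$$

Young's inequality gives $\|\Pi z\|_*\le C\|z\|_*$, and Lemma 2.2 applies.

The next theorem shows that no other prior has this property. From here on, constants may also depend on $M$ and $F$.

THEOREM 4.2. *The following are equivalent.*

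(a) *For some $M$, the interpolating spline is $M$-efficient for exact data on every equally spaced design.*

(b) *For some $M$, it is $M$-efficient for exact data on every design.*

(c) *For some $M$, every design and every diagonal positive-definite $B$ admit a diagonal positive-definite $\Gamma$ for which $\hat x_\Gamma$ is $M$-efficient.*

(d) *$F$ has a density satisfying* (1.4) *and* (1.5) *for some $w$, $C_0$ and $\beta<1$.*

PROOF. Theorem 4.1 shows that (d) implies (c), and clearly (b) implies (a).

To see that (c) implies (b), fix $T$, take $B=bI$ and let $b\to0$. By (2.1), $E[\hat x_\Gamma(t_j)-x(t_j)]^2\le Mb$. By (2.2), $\hat x_\Gamma$ is the interpolating spline of its own values on $T$. So $\ell(\hat x_\Gamma)$ tends in mean square to the spline estimate from exact data. The upper limit of the Bayes risk is at most the Bayes risk for exact data, and (b) follows. This argument does not require $\Gamma$ to be diagonal.

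Now assume (a). For a trigonometric polynomial $p$, let $S_Tp$ be its orthogonal projection in $\mathscr L_2(f_0)$ onto the span of the $e^{i\lambda t_j}$. If $p$ is the symbol of $\ell$, then $S_Tp$ is the symbol of $x\mapsto\ell(\hat x_0)$. Since $\operatorname{Var}[\ell(x)\mid y]\le E\,\ell(x)^2$, for equally spaced $T$ we have

$$\int|S_Tp|^2dF\le M_1\int|p|^2dF,\qquad M_1=(1+M^{1/2})^2. \tag{4.1}$$

Separating the real and imaginary parts of the coefficients extends (4.1) to complex coefficients. We let $T$ tend first to a lattice and then to a half-line.

*The lattice.* Fix $\Omega>0$ and let $T=\{2\pi j/\Omega:|j|\le n\}$. As $n\to\infty$, $S_Tp$ tends in $\mathscr L_2(f_0)$ to the projection of $p$ onto the functions of period $\Omega$. This projection is

$$S_\Omega p(\lambda)=\sum_k(\pi_\Omega p)(\lambda+k\Omega),\qquad\pi_\Omega(\lambda)=\frac{f_0(\lambda)}{\sum_kf_0(\lambda+k\Omega)}.$$

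The convergence is also uniform. To see this, note that the coefficients $d$ of $S_Tp$ solve $\Sigma_0d=\xi$, where $\xi_j=\ell(K_0(\cdot-2\pi j/\Omega))$. If $X$ is multiplication by the index $j$, then
$$\Sigma_0Xd=X\xi+(\Sigma_0X-X\Sigma_0)d.$$
The function $K_0$ decays exponentially, and the periodization of $f_0$ is bounded below. Hence $\xi$, $X\xi$, $\Sigma_0^{-1}$ and $\Sigma_0X-X\Sigma_0$ are bounded in norm as $n\to\infty$. Thus $\sum(1+j^2)|d_j|^2$ is bounded. The periodic functions $S_Tp$ are therefore bounded and equicontinuous, which proves uniform convergence.

Consequently (4.1) holds for $S_\Omega$. Since $|S_\Omega p|^2\le S_\Omega|p|^2$, there is a finite measure $F_1$ with $\int|S_\Omega p|^2dF\le\int|p|^2dF_1$ for all bounded Borel $p$. Trigonometric polynomials are dense in $\mathscr L_2(F+F_1)$, so (4.1) for $S_\Omega$ extends to all such $p$. Take for $p$ the indicator of a set $E$, and keep one term of the sum:

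$$\int_{E\mp\Omega}\pi_\Omega(\lambda\pm\Omega)^2\,dF(\lambda)\le M_1F(E). \tag{4.2}$$

Thus every translate of an $F$-null set is $F$-null. Since $\int F(E+s)\,ds=|E|\,F(R)$, the measure $F$ has the same null sets as Lebesgue measure. So it has an even density $f>0$.

Put $\Omega=\lambda+\lambda'$ in (4.2). By Fubini's theorem, for almost all $\lambda,\lambda'>0$,

$$\pi_{\lambda+\lambda'}(\lambda)^2f(\lambda')\le M_1f(\lambda).$$

Suppose one of $\lambda,\lambda'$ lies in $\Lambda_k$ and the other in $\Lambda_{k+1}$. The points congruent to $\lambda$ modulo $\Omega$ are $\lambda+j\Omega$ and $-\lambda'-j\Omega$, for $j\ge0$. At these points $f_0\le C[2^k(1+j)]^{-2m}$. Hence $\pi_\Omega(\lambda)\ge c$, with $c$ independent of $k$. Writing $\omega=f/f_0$, we conclude that there are positive numbers $w_k$ with

$$\omega\asymp w_k\ \text{ a.e. on }\Lambda_k,\qquad w_{k+1}\asymp w_k. \tag{4.3}$$

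*The half-line.* The designs $\{-j2^{-n}:0\le j\le4^n\}$ increase to a dense subset of $(-\infty,0]$. So $S_Tp$ tends in $\mathscr L_2(f_0)$ to $Sp$, where $S$ is the projection onto the closed span of $\{e^{i\lambda t}:t\le0\}$. By Fatou's lemma along an a.e. convergent subsequence, $S$ satisfies (4.1). By density and the same argument, it does so for all $p\in\mathscr L_2(f+f_0)$.

Let $P_+$ be a polynomial with $|P_+|=|P|$ on the line and all its zeros in the upper half-plane. Then $1/P_+$ is outer in the lower half-plane, and Wiener's prediction formula reads $Sp=P_+\mathcal R(p/P_+)$. Here $\mathcal R$ is the orthogonal projection of $\mathscr L_2(d\lambda)$ onto the functions $\int_{-\infty}^0e^{i\lambda t}\varphi(t)\,dt$. For bounded $\psi$ of bounded support we therefore have

$$\int|\mathcal R\psi|^2\omega\le M_1\int|\psi|^2\omega. \tag{4.4}$$

Off the support of $\psi$,
$$|\mathcal R\psi(\lambda)|=\frac1{2\pi}\Big|\int\frac{\psi(s)}{\lambda-s}\,ds\Big|.$$

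We test (4.4) as in the necessity argument of [4]. Let $I=[0,2^{k+1}-1)$, and let $J$ be the positive half of $\Lambda_{k+2}$. The distance from any point of $I$ to any point of $J$ is of order $2^k$. The choices $\psi=1_J$ and $\psi=1_I/\omega$ give, respectively, $\int_I\omega\le C2^kw_k$ and $\int_I\omega^{-1}\le C2^k/w_k$. By (4.3), for some $C_1>2$ and both choices of sign,

$$\sum_{l\le k}2^lw_l^{\pm1}\le C_12^kw_k^{\pm1}.$$

Each of these partial sums is thus at most $1-1/C_1$ times the next. Define $\beta\in(0,1)$ by $2^\beta=2(1-1/C_1)$. Then $(w_l/w_k)^{\pm1}\le C_12^{\beta(k-l)}$ for $l\le k$. It follows that

$$w(s)=\inf_k\,w_k\max(s/2^k,\,2^k/s)^\beta$$

satisfies (1.5), and that $w(2^k)\asymp w_k$. With (4.3), this proves (d).

Both the freedom to weight observations separately and the independence of the errors are needed in (c).

THEOREM 4.3. *Each of the following holds if and only if $F$ has a density $f$ with $f/f_0$ essentially bounded above and away from zero.*

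(a) *For some $M$, every design and every diagonal positive-definite $B$ admit a scalar $\gamma>0$ for which $\hat x_{\gamma B}$ is $M$-efficient.*

(b) *For some $M$, every design and every positive-definite $B$ admit a positive-definite $\Gamma$ for which $\hat x_\Gamma$ is $M$-efficient.*

PROOF. If $f\asymp f_0$, take $\Gamma=B$. Then $\|\cdot\|_*\asymp\|\cdot\|$, and Lemmas 2.1 and 2.2 give (a) and (b). This is in substance the bound of [1].

Conversely, either statement implies (1.4) and (1.5), by the proof of Theorem 4.2. In particular, $\Sigma$ is always positive definite. We must show that $w\asymp1$.

Assume (a). Let $\theta(T)$ and $\theta_0(T)$ be the least eigenvalues of $\Sigma$ and $\Sigma_0$. Given two designs, observe on $T_1$ with error variance $b_1=4M\theta(T_1)$, and on a translate of $T_2$ with error variance $b_2=\theta(T_2)/(4M)$. Let the translate recede to infinity along a sequence on which $\gamma$ converges in $[0,\infty]$, and denote the limit again by $\gamma$.

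Since $K$ and $K_0$ vanish at infinity, the matrix carrying $y$ to the fitted values becomes block diagonal. Its block on $T_i$ is $H=\Sigma_0(\Sigma_0+\gamma b_iI)^{-1}$, read as $0$ if $\gamma=\infty$. For a unit vector $d$ indexed by $T_i$, comparison with the estimates $0$ and $d'y$ gives

$$d'(I-H)\Sigma(I-H)d+b_i|Hd|^2\le M\min(d'\Sigma d,\ b_i).$$

On $T_1$, let $d$ be an eigenvector for the least eigenvalue of $\Sigma$. Then $|Hd|\le1/2$, which forces $\gamma b_1\ge\theta_0(T_1)$. On $T_2$, let $d$ be an eigenvector for the least eigenvalue of $\Sigma_0$. Then $|(I-H)d|\le1/2$, which forces $\gamma b_2\le\theta_0(T_2)$. Hence

$$\theta_0(T_1)/\theta(T_1)\le16M^2\,\theta_0(T_2)/\theta(T_2),$$

and so $\theta\asymp\theta_0$ over all designs.

For $n$ points with spacing $2\pi/\Omega$, the matrix $\Sigma$ is Toeplitz. As $n\to\infty$, its least eigenvalue tends to the essential infimum of its symbol $\Omega\sum_kf(\lambda+k\Omega)$. By (1.4) and (1.5), this infimum is of order $\Omega^{1-2m}w(\Omega)$ for $\Omega\ge1$. The corresponding limit for $\Sigma_0$ is of order $\Omega^{1-2m}$. Thus $w\asymp1$.

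Assume (b). Fix a design and a non-zero $d\in R^n$, and let $D_\perp$ be the orthogonal projection onto $d^\perp$. Take $B=k^{-1}I+kD_\perp$, with an efficient choice $\Gamma_k$. The matrices $G_k=(\Sigma_0+\Gamma_k)^{-1}$ lie between $0$ and $\Sigma_0^{-1}$, so a subsequence has a symmetric limit $G$.

The estimate of $\xi'x_T$ is $\xi'\Sigma_0G_ky$. Its risk is at least $k|D_\perp G_k\Sigma_0\xi|^2$ and at most $M\xi'\Sigma\xi$. Hence $D_\perp G=0$, and $G$ is a multiple of $dd'$. For $\xi=d$ the Bayes risk tends to zero, so $G\Sigma_0d=d$. Therefore $G=dd'/(d'\Sigma_0d)$.

Let $p$ and $q$ be the symbols of $d'x_T$ and $\xi'x_T$. Passing to the limit in (2.1) and using the triangle inequality, we get

$$\Big|\int p\bar qf_0\Big|^2\int|p|^2f\le M_1\Big(\int|p|^2f_0\Big)^2\int|q|^2f.$$

By density this holds for all bounded real even $p,q$. Let $p_k$ be the indicator of $\Lambda_k$, normalized in $\mathscr L_2(f_0)$. Taking $p=p_k+p_l$ and $q=p_l$ with $k\ne l$ gives $w(2^k)\le Cw(2^l)$. Again $w\asymp1$.

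**5. Interpretation of the theorems.** Whether a prior satisfies condition (d) of Theorem 4.2 depends on $L$ only through its order. The coefficients of $L$ affect the value of $M$, but not its existence. The condition implies
$$\int\lambda^{2m-2}f<\infty=\int\lambda^{2m}f,$$
so the process has exactly $m-1$ mean-square derivatives. A given prior therefore admits at most one order. This supports the link drawn in [5, Section 4] between the differentiability of the process and that of the spline.

Counting derivatives is not enough, however. The Matérn density $(1+\lambda^2)^{-\nu-1/2}$ has $w(s)=s^{2m-1-2\nu}$, and so qualifies exactly when $m-1<\nu<m$. The case $\nu=m$ has the right number of derivatives and fails. The covariance $\max(1-|t|,0)$ agrees with $e^{-|t|}$ to first order at the origin, and it too fails, because its spectral density has zeros.

For exact data, one spline serves every prior in the class, with a constant depending on $L$, $\beta$ and $C_0$. With independent errors the prior enters through the weights. The number $\rho(t)$ is the finest scale that the data resolve near $t$. Formula (2.6) divides each error variance by the ratio, up to constants, of the true to the assumed spectral density at frequency $1/\rho$. A single smoothing parameter cannot make this correction at two widely different scales at once, which is the reason for Theorem 4.3(a).

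Because (2.1) holds for all functionals with the same $\Gamma$, it also controls other losses. On any finite set of points, $M^{1/2}$ times the Bayes error is distributed as the error of the spline plus an independent centered Gaussian vector. By Jensen's inequality, the expectation of any seminorm of the spline's error, such as its maximum absolute value, is at most $M^{1/2}$ times that for the posterior mean.

We have not found the best constant $M$. The necessity statements use all linear functionals, and we have not characterized the priors for which (2.1) holds for single values $x(t)$ only.
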